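# The Exact Asymptotic Sample Complexity of Fixed-Confidence Pure Exploration in Infinitely-Armed Bandit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of finding, with error probability at most $\delta$, an arm whose mean is within $\epsilon$ of the top $\alpha$ fraction of an unknown reservoir $G$. For exponential family rewards, and with no smoothness or tail assumption on $G$, we (1) define a characteristic time $T^*(G)$ and prove that every correct algorithm needs $(T^*(G)-o(1))\log\frac1\delta$ pulls; (2) give a single algorithm that attains this constant on every reservoir; (3) find the exact constant for two-phase algorithms, as a function of the number of arms drawn in the first phase; and (4) bound $T^*(G)$ from both sides by an explicit gap-entropy expression when rewards are Gaussian.

## 1 Introduction

In a stochastic bandit model, a learner repeatedly pulls arms and observes noisy rewards. In pure exploration with fixed confidence, the learner must return a good arm with probability at least $1-\delta$ and is charged for each pull. With finitely many arms, the optimal cost of finding the best one is asymptotic to $T^*\log\frac1\delta$, for a known constant $T^*$ that depends on the instance (Garivier and Kaufmann, 2016).

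When arms are too numerous to be listed, their means are modelled as draws from a *reservoir* $G$. Aziz, Anderton, Kaufmann and Aslam (2018) ask for an arm within $\epsilon$ of the top $\alpha$ fraction of $G$. Their main theorem bounds the number of pulls by $O(\overline H_{\alpha,\epsilon}\log^2\frac1\delta)$, where $\overline H_{\alpha,\epsilon}$ depends on $G$. Their lower bound is of order $\log\frac1\delta$ and has a different complexity term. Gong and Sellke (2023) removed the square with the worst-case bound $O\big(\frac{\log(1/\alpha)}{\alpha\epsilon^2}\log\frac1\delta\big)$. Neither result identifies the cost of a given reservoir, even up to a constant factor.

We determine this cost exactly to first order. One algorithm, which knows nothing about $G$, satisfies
$$\lim_{\delta\to0}\frac{\mathbb E_G[\tau]}{\log(1/\delta)}=T^*(G)\qquad\text{for every reservoir }G,$$
where $\tau$ is its number of pulls. No correct algorithm has a smaller constant on any reservoir. The constant is the value of an optimization problem over stopping rules for a single arm.

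Aziz et al. also ask whether $\log^2\frac1\delta$ is forced on *two-phase* algorithms, which draw all their arms before pulling any. We show that it is not, even for a pool of arms barely larger than the smallest possible one, and we give the optimal constant for each pool size.

Finally, we relate $T^*(G)$ to the gap entropy of Chen and Li (2016). With finitely many arms this entropy is a lower-order term as $\delta\to0$. Here it multiplies $\log\frac1\delta$. As a consequence, the bound of Aziz et al. with the square simply deleted cannot be attained by any algorithm in the reservoir model.

Section 2 sets up the problem and reviews earlier work. Section 3 proves the lower bound. Section 4 presents the algorithm, its analysis and a comparison with earlier bounds. The longer proofs are in the appendices.

## 2 Pure Exploration with Fixed Confidence

### 2.1 Setup, Assumptions, and Notation

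Rewards come from a natural one-parameter exponential family with open natural parameter space, such as the Bernoulli, Poisson, Exponential or unit-variance Gaussian family. We index it by the mean $\theta$, which ranges over an open interval $\Theta$. Write $f_\theta$ for the density, $\zeta(\theta)$ for the natural parameter and $V(\theta)$ for the variance. Let $d(\theta,x)$ be the Kullback–Leibler divergence, let $d^+(\theta,x)=d(\theta,x)\mathbf 1\{\theta>x\}$, and let $\mathrm{kl}$ be the Bernoulli divergence. The point mass at $y$ is $\delta_y$.

We use the following standard facts.

- The family is stochastically increasing, $d$ is continuous, and $d(\theta,x)\to\infty$ as $x\downarrow\inf\Theta$.
- We have $d(z,\theta)=\int_\theta^z\frac{z-s}{V(s)}\,ds$, which also defines $d$ when $z$ is an endpoint of $\Theta$.
- (Chernoff.) The average of $n$ rewards of mean $\theta$ is at least $z\ge\theta$ with probability at most $e^{-nd(z,\theta)}$. The lower tail is symmetric.

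The variance is bounded on bounded subsets of $\Theta$. Indeed, if $\inf\Theta$ is finite then rewards are at least $\inf\Theta$, so $V(\theta)\le\mathbb E_\theta(X-\inf\Theta)^2$, which increases with $\theta$. The upper endpoint is similar. With Doob's inequality, it follows that for each bounded $S\subset\Theta$ there is $c>0$ such that
$$\mathbb P_\theta\Big(\max_{n\le N}\Big|\sum_{s\le n}(X_s-\theta)\Big|\ge Nr\Big)\le2e^{-cNr^2}\qquad(\theta\in S,\ 0<r\le1).\tag{1}$$

A *reservoir* is a probability measure $G$ on $\Theta$ with bounded support whose essential supremum $\mu^*$ is below $\sup\Theta$. These are the assumptions of Aziz et al. We write $G^{-1}(p)=\inf\{\theta:G((-\infty,\theta])\ge p\}$.

Arms $1,2,\dots$ have independent hidden means $\theta_1,\theta_2,\dots$ with law $G$. They are numbered in the order of their first pull, and the learner knows an arm only through its rewards. Aziz et al. also allow the learner to see arm labels, although their algorithm does not use them. Our upper bounds therefore hold in their model as well. Our lower bounds concern the label-free reservoir model, which is also the model of Gong and Sellke.

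### 2.2 Objective and Generic Algorithm

Fix $\alpha\in(0,1)$ and $\epsilon\ge0$, with $\epsilon$ smaller than the length of $\Theta$. Put
$$q(G)=G^{-1}(1-\alpha),\qquad L=\log\frac1\delta,\qquad\kappa_0=\Big(\log\frac1{1-\alpha}\Big)^{-1}.$$

An algorithm pulls arms adaptively, stops after $\tau$ pulls, and returns an arm $\hat s$ that it has pulled. It is *$(\alpha,\epsilon,\delta)$-correct* if, for every reservoir $G$,
$$\mathbb P_G\big(\tau<\infty,\ \theta_{\hat s}<q(G)-\epsilon\big)\le\delta.$$
The lower bound needs only this condition. For $\epsilon>0$, our algorithm also stops almost surely on every reservoir. An algorithm is *two-phase with pool size $A$* if it only pulls arms among $1,\dots,A$.

### 2.3 Related Work

Chaudhuri and Kalyanakrishnan (2017) and Ren, Liu and Shroff (2019) study the same objective and obtain worst-case bounds that are quadratic in $L$. Linear dependence on $L$ was obtained for two-point reservoirs by Jamieson, Haas and Recht (2016), and for reservoirs with a separated top atom by de Heide et al. (2021). The closest work on general reservoirs is that of Gong and Sellke (2023). We keep their idea of pulling many arms a few times and one arm many times. To reach the exact constant, we optimize how each arm is sampled and combine the two kinds of evidence in one test.

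Characteristic times go back to Chernoff (1959), and the use of a short pilot stage to Kiefer and Sacks (1963). Our lower bound plays a mixture of alternatives, as Degenne and Koolen (2019) do for finite problems with several correct answers. Lee and Valiant (2021) reduce adaptive algorithms to single-coin stopping rules, up to constant factors, when estimating a two-point mixture. Our tests rest on the duality behind reverse information projections (Li, 1999; Grünwald, de Heide and Koolen, 2024).

For finitely many Gaussian arms, Aronow, Kallus and Lopatto (2026) prove the conjecture of Chen and Li (2016) that best-arm identification costs $\Theta(H(L+\mathrm{Ent}))$. Here $H$ is the sum of inverse squared gaps and $\mathrm{Ent}$ is the gap entropy. See also Chen, Li and Qiao (2017) and Yao, Zhao and Zhou (2026). Appendix D shares two devices with this line of work: a mixture test weighted by the cost of each gap scale, and the passage from a summability bound to an entropy bound by Gibbs' inequality.

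## 3 Lower Bound

### 3.1 Sample complexity lower bound

A *rule* is a possibly randomized stopping time $\sigma$ for the rewards $X_1,X_2,\dots$ of one arm, with $1\le\sigma\le k$ for some finite *horizon* $k$. Equivalently, it is a family of functions $u_n(X_1,\dots,X_n)\ge0$, $1\le n\le k$, with sum one. Here $u_n$ is the conditional probability that $\sigma=n$ given all rewards.

Let $P^\sigma_Q$ be the law of the *transcript* $(X_1,\dots,X_\sigma)$ when the mean of the arm has law $Q$. Expectations under this law are written $\mathbb E_Q$. For a fixed rule, these laws are mutually absolutely continuous. Define
$$\ell^Q_n=\log\frac{\int\prod_{s\le n}f_\theta(X_s)\,G(d\theta)}{\int\prod_{s\le n}f_\theta(X_s)\,Q(d\theta)},\qquad K_\sigma(Q)=\mathrm{KL}(P_G^\sigma\|P_Q^\sigma)=\mathbb E_G[\ell^Q_\sigma].$$
Note that $\mathbb E_G\exp(-\ell_\sigma^Q)=1$.

For $y\in\Theta$, let $\mathcal Q_y$ be the set of reservoirs $Q$ with $Q([y,\infty))\ge\alpha$, and let
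$$I_\sigma(y)=\inf_{Q\in\mathcal Q_y}K_\sigma(Q).$$
This function is nondecreasing. The choice $Q=(1-\alpha)G+\alpha\delta_y$ shows that it is at most $1/\kappa_0$. Finally, let $\mathcal X=\{x\in\Theta:x+\epsilon\in\Theta\}$.

**Definition 1.** A triple $(a,b,\sigma)$, with $a,b\ge0$ and $\sigma$ a rule, is *feasible* for $G$ if
$$a\,d^+(\mu^*,x)+b\,I_\sigma(x+\epsilon)\ge1\qquad\text{for all }x\in\mathcal X.\tag{2}$$
For $\kappa\in[0,\infty]$, set
$$T^*_\kappa(G)=\inf\big\{a+b\,\mathbb E_G[\sigma]:(a,b,\sigma)\text{ feasible},\ b\le\kappa\big\},\qquad T^*(G)=T^*_\infty(G).$$

The triple describes an experiment. A candidate with mean close to $\mu^*$ is pulled $aL$ times, and $bL$ new arms are each sampled according to $\sigma$. The candidate is wrong only if, for some $x$, its mean is below $x$ while a fraction $\alpha$ of the reservoir is at least $x+\epsilon$. Condition (2) asks for enough total evidence against each such $x$.

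**Lemma 2.** The map $\kappa\mapsto T^*_\kappa(G)$ is convex and nonincreasing, and equals $T^*(G)$ for $\kappa>T^*(G)$. If $\epsilon>0$, it is finite for all $\kappa>\kappa_0$. If $\epsilon=0$, then $T^*(G)<\infty$ if and only if $G(\{\mu^*\})<\alpha$.

The proof is in Appendix A.

**Theorem 3.** Let $G$ be a reservoir and $t<T^*(G)$. There is $c>0$ such that, for all small enough $\delta$, every $(\alpha,\epsilon,\delta)$-correct algorithm satisfies $\mathbb P_G(\tau\le tL)\le\delta^c$. In particular,
$$\liminf_{\delta\to0}\frac{\mathbb E_G[\tau]}{L}\ge T^*(G).$$
If $\epsilon>0$ and the algorithms are two-phase, with pool sizes satisfying $A(\delta)/L\to\kappa\in(\kappa_0,\infty)$, the same holds with $T^*_\kappa(G)$ in place of $T^*(G)$.

**Remark 4.** A correct two-phase algorithm that always stops must have $A\ge\kappa_0L$. To see this, take $G=(1-\alpha')\delta_x+\alpha'\delta_y$ with $y>x+\epsilon$ and $\alpha'>\alpha$. The pool contains no acceptable arm with probability $(1-\alpha')^A$, so this probability is at most $\delta$. Now let $\alpha'\downarrow\alpha$.

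### 3.2 Proof of Theorem 3

We treat both claims together by charging a price $w\ge0$ for each distinct arm. Let $\nu$ be the number of distinct arms pulled, and set
$$T^{(w)}=\inf\{a+b(\mathbb E_G\sigma+w):(a,b,\sigma)\text{ feasible}\}.$$
We will prove that for $0<t<T^{(w)}$ there is $c>0$ such that, for small $\delta$,
$$\mathbb P_G(\tau+w\nu\le tL)\le\delta^c.\tag{3}$$

The first claim of the theorem is the case $w=0$. For the second, Lemma 2 provides a subgradient $-w\le0$ of $T^*_\cdot(G)$ at $\kappa$. Every feasible triple then satisfies $a+b\mathbb E_G\sigma\ge T^*_b\ge T^*_\kappa-w(b-\kappa)$, so $T^{(w)}\ge T^*_\kappa+w\kappa$. Since $\nu\le(\kappa+o(1))L$, the claim follows from (3).

The next lemma, proved in Appendix A, gives finitely many alternatives against which no way of sampling an arm gathers evidence quickly.

**Lemma 5.** Let $\rho>1/T^{(w)}$. There are $c_0\in(0,1)$, a probability vector $(\pi_j)_{j\le J}$, points $x_j\in\Theta$ and reservoirs $Q_j$ such that
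$$x_j<q(Q_j)-\epsilon,\qquad Q_j\ge c_0(G+\delta_{x_j}),\tag{4}$$
and, for every rule $\sigma$,
$$\sum_j\pi_j\,d^+(\mu^*,x_j)\le\rho,\qquad\sum_j\pi_jK_\sigma(Q_j)\le\rho(\mathbb E_G\sigma+w).\tag{5}$$

Choose $\rho>1/T^{(w)}$ and $\eta\in(0,1)$ such that $\gamma:=1-(\rho+3\eta)t>0$, and apply the lemma. Let $N=\lfloor tL\rfloor$. Let $N_l$ be the number of pulls of arm $l$ by time $\tau\wedge N$, and let $X_{l,s}$ be its $s$-th reward.

**Change of distribution.** For $i\le N$ and $j\le J$, define a model $\mathbb P_{ij}$ as follows. We draw $\theta_i\sim G$ but give arm $i$ the mean $\theta_i\wedge x_j$. All other arms have means drawn from $Q_j$. Consider the $\sigma$-field generated by $\theta_i$ and the history at time $\tau\wedge N$. On it, the log-likelihood ratio of $\mathbb P_G$ to $\mathbb P_{ij}$ is
$$\Lambda_{ij}=\sum_{l\ne i}\ell^{Q_j}_{N_l}(X_{l,\cdot})+\sum_{s\le N_i}\log\frac{f_{\theta_i}(X_{i,s})}{f_{\theta_i\wedge x_j}(X_{i,s})}.$$
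By (4), the law of $\theta_i\wedge x_j$ is at most $c_0^{-1}$ times the restriction of $Q_j$ to $(-\infty,x_j]$. Hence
$$\begin{aligned}\mathbb P_G\big(\tau\le N,\hat s=i,\Lambda_{ij}\le(1-\gamma)L\big)&\le\delta^{\gamma-1}\,\mathbb P_{ij}(\tau\le N,\hat s=i)\\&\le c_0^{-1}\delta^{\gamma-1}\,\mathbb P_{Q_j}(\tau\le N,\hat s=i,\theta_i\le x_j).\end{aligned}$$
For fixed $j$, the last events are disjoint as $i$ varies, and each is an error under $Q_j$. Summing over $i$ and $j$ gives
$$\mathbb P_G\Big(\tau\le N,\ \min_j\Lambda_{\hat sj}\le(1-\gamma)L\Big)\le Jc_0^{-1}\delta^\gamma.\tag{6}$$
It remains to bound $\sum_j\pi_j\Lambda_{ij}$ for all $i$ at once.

**The arms other than $i$.** For a single arm, put $\ell_n=\sum_j\pi_j\ell_n^{Q_j}$ and $\tilde\ell_n=\max(\ell_n,\log\eta)$. By (4), $\log\eta\le\tilde\ell_n\le\log(1/c_0)$. Also
$$\tilde\ell_n-\ell_n\le\eta e^{-\ell_n}\le\eta\sum_j\pi_j\exp(-\ell_n^{Q_j}).$$
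With $\rho'=\rho+\eta$, (5) therefore gives $\mathbb E_G\tilde\ell_\sigma\le\rho'(\mathbb E_G\sigma+w)$ for every rule.

Set $Y_0=0$ and $Y_n=\tilde\ell_n-\rho'(n+w)$ for $n\ge1$. Let $U$ be the Snell envelope of $Y$:
$$U_N=Y_N,\qquad U_n=\max\big(Y_n,\ \mathbb E_G[U_{n+1}\mid X_1,\dots,X_n]\big).$$
It is a supermartingale with $U_n\ge Y_n$. Since $\mathbb E_GY_\sigma\le0$ for every rule, $U_0=0$. Backward induction gives
$$\log\eta-\rho'w\le U_n+\rho'n\le\log(1/c_0),$$
so the increments of $U$ are bounded independently of $N$.

The means are independent and the likelihood factorizes over arms. Hence, given the whole history, the next reward of an arm has the same law as given that arm's own past. Evaluate $U$ on each arm $l\ne i$ at its current number of pulls, and add these values. The sum is thus a supermartingale in the algorithm's time, with bounded increments and initial value zero. By Azuma's inequality, outside an event of probability $e^{-c_1N}$,
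$$\sum_{l\ne i}\ell_{N_l}(X_{l,\cdot})\le\eta N+\rho'\Big(\sum_{l\ne i}N_l+w\nu\Big).\tag{7}$$

**Arm $i$.** We have
$$\log\frac{f_\theta(X)}{f_{\theta\wedge x}(X)}=d^+(\theta,x)+\big(\zeta(\theta)-\zeta(\theta\wedge x)\big)(X-\theta).$$
For $\theta\le\mu^*$ and $x=x_j$, the first term is at most $d^+(\mu^*,x_j)$ and the coefficient of $X-\theta$ is bounded. By (5) and (1), outside an event of probability $2e^{-c_2N}$,
$$\sum_j\pi_j\sum_{s\le N_i}\log\frac{f_{\theta_i}(X_{i,s})}{f_{\theta_i\wedge x_j}(X_{i,s})}\le\rho N_i+\eta N.\tag{8}$$

**Conclusion.** Suppose that (7) and (8) hold for all $i\le N$ and that $\tau+w\nu\le tL$. Then $\hat s\le\tau\le N$, and
$$\sum_j\pi_j\Lambda_{\hat sj}\le(\rho+3\eta)tL=(1-\gamma)L.$$
So the event in (6) occurs. Therefore
$$\mathbb P_G(\tau+w\nu\le tL)\le Jc_0^{-1}\delta^\gamma+N\big(e^{-c_1N}+2e^{-c_2N}\big).$$
None of the constants depends on $\delta$ or on the algorithm, and (3) follows. ∎

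## 4 Algorithm and Upper Bound

### 4.1 The algorithm

A *plan* is a tuple $(a,m,b,\sigma,\psi_1,\dots,\psi_J)$. Here $a,b\ge0$, $m\in\Theta$, $\sigma$ is a rule, and the $\psi_j$ are bounded measurable functions of its transcript. The *size* of the plan is the largest of $a$, $b$, $J$, the horizon of $\sigma$ and the norms $\|\psi_j\|_\infty$. Its *cost* under $Q$ is $a+b\,\mathbb E_Q\sigma$. Set
$$\Gamma(Q)=\max\Big\{0,\ \max_j\big(-\log\mathbb E_Qe^{\psi_j}\big)\Big\}.$$
The plan is *valid* if
$$a\,d^+(m,x)+b\,\Gamma(Q)\ge1\qquad\text{for all }x\in\mathcal X\text{ and }Q\in\mathcal Q_{x+\epsilon}.\tag{9}$$
Validity does not involve the unknown reservoir. The next lemma, proved in Appendix B, turns any feasible triple into a valid plan whose tests will pass under $G$.

**Lemma 6.** Let $(a,b,\sigma)$ be feasible for $G$, and let $a'>a$ and $b'>b$. There is a valid plan $(a',m,b',\sigma,\psi_1,\dots,\psi_J)$ with $m<\mu^*$ and $\mathbb E_G\psi_j>0$ for all $j$.

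The following subroutine either returns an arm or fails. Its inputs are a confidence parameter $L>0$ and a pool size $A\le\infty$.

> **Certify$(L,A)$.** Set $n=\lceil L^{1/3}\rceil$ and $r=n^{-1/4}$. Fail if $A<n$.
>
> 1. *Pilot.* Pull $n$ new arms $n$ times each, and round their empirical means down to multiples of $1/n$. Let $\hat G$ be the empirical distribution of these values. The *candidate* is an arm with the largest value, denoted $\hat\mu$. Let $\mathcal B$ be the set of reservoirs within Wasserstein-1 distance $r$ of $\hat G$.
>
> 2. *Choice of a plan.* Call a valid plan *admissible* if its size is at most $\log L$, $\lceil bL\rceil+2n\le A$, $m\le\hat\mu-2r$, and $\mathbb E_Q\psi_j\ge r$ for all $j$ and all $Q\in\mathcal B$. Fail if $\mathcal B$ is empty or no plan is admissible. Otherwise choose an admissible plan whose worst cost over $\mathcal B$ is within $r$ of the infimum.
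>
> 3. *Test.* Pull the candidate $\lceil aL\rceil+n$ more times, and run $\sigma$ on $\lceil bL\rceil+n$ new arms. Return the candidate if its new rewards average at least $m$ and, for every $j$, the sum of $\psi_j$ over the new transcripts is nonnegative. Otherwise fail.

Since $\hat G$ takes countably many values, the choice in Step 2 is measurable.

> **Algorithm 1.**
>
> *If $\epsilon>0$.* Let $A_0=\lceil\kappa_0\log(3/\delta)\rceil$, and take any pool size $A\in[A_0,\infty]$. Run Certify$(\log(3/\delta),A)$ and return its answer, if it gives one. Otherwise run the following *fallback*.
>
> Pull arms $1,\dots,A_0$ in rounds. After $s$ rounds, let $\hat\mu_{i,s}$ be the average of the $s$ new rewards of arm $i$, and form the intervals
> $$\{\theta\in\Theta:s\,d(\hat\mu_{i,s},\theta)\le\beta_s\},\qquad\beta_s=\log(12A_0s^2/\delta).$$
> When all intervals have length at most $\epsilon$, return an arm whose interval has the largest upper endpoint.
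>
> *If $\epsilon=0$.* Run Certify$(\log(2^i/\delta),\infty)$ on new arms for $i=1,2,\dots$, until a call returns an arm.

### 4.2 $(\alpha,\epsilon,\delta)$-Correctness

**Lemma 7.** On every reservoir $G$, Certify$(L,A)$ returns an arm of mean below $q(G)-\epsilon$ with probability at most $e^{-L}$. Algorithm 1 is $(\alpha,\epsilon,\delta)$-correct for every $\delta\in(0,1)$.

*Proof.* Condition on the pilot and on the means of its arms. This fixes the plan and the candidate's mean $\theta$. Suppose that $\theta<x:=q(G)-\epsilon$. Then $x\in\mathcal X$, and $G\in\mathcal Q_{x+\epsilon}$ by the definition of the quantile.

By Chernoff's bound, the candidate passes its test with probability at most $e^{-aLd^+(m,x)}$. By Markov's inequality, the new transcripts pass all their tests with probability at most $e^{-bL\Gamma(G)}$. These two events are conditionally independent, so (9) gives the first claim.

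For $\epsilon=0$, sum this bound over the calls. For $\epsilon>0$, an error requires one of three events.

- Certify returns a wrong arm. This has probability at most $\delta/3$.
- All of $\theta_1,\dots,\theta_{A_0}$ are below $q(G)$. This has probability at most $(1-\alpha)^{A_0}\le\delta/3$.
- Some fallback interval misses its mean. This has probability at most $\sum_s2A_0e^{-\beta_s}\le\delta/3$.

Indeed, when no interval misses, the fallback returns an arm within $\epsilon$ of $\max_{i\le A_0}\theta_i$. ∎

### 4.3 Sample Complexity of Algorithm 1

**Theorem 8.** Let $G$ be any reservoir.

1. Let $\epsilon>0$, and let the pool sizes satisfy $A(\delta)/\log(1/\delta)\to\kappa\in(\kappa_0,\infty]$. Then Algorithm 1 stops almost surely, and
$$\lim_{\delta\to0}\frac{\mathbb E_G[\tau]}{\log(1/\delta)}=T^*_\kappa(G).$$
In particular, with an unlimited pool the limit is $T^*(G)$.
2. Let $\epsilon=0$. Then the limit is $T^*(G)$, and the algorithm stops almost surely whenever $T^*(G)<\infty$.

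The main step is the following lemma, proved in Appendix C.

**Lemma 9.** Let $L\to\infty$ and $A/L\to\kappa\in(0,\infty]$. Let $(a,b,\sigma)$ be feasible for $G$, with $b<\kappa$. Then Certify$(L,A)$ fails with probability $O(L^{-p})$ for every $p>0$, and its expected number of pulls is at most $(a+b\,\mathbb E_G\sigma+o(1))L$.

*Proof of Theorem 8.* The lower bounds follow from Lemma 7 and Theorem 3.

Let $\epsilon>0$. By Lemma 2, $\inf_{\kappa'<\kappa}T^*_{\kappa'}=T^*_\kappa<\infty$. By Lemma 9, the call to Certify costs at most $(T^*_\kappa+o(1))L$ in expectation and fails with probability $O(L^{-2})$.

For the fallback, condition on the means and on the failed call. If $|\hat\mu_{i,s}-\theta_i|\le1$, then $d(\hat\mu_{i,s},\theta)\ge c'$ whenever $|\theta-\hat\mu_{i,s}|\ge\epsilon/2$. Here $c'>0$ depends only on the family, $G$ and $\epsilon$, because $V$ is bounded on bounded sets. So once $c's>\beta_s$, (1) shows that the fallback continues past round $s$ with probability at most $2A_0e^{-cs}$. It therefore stops almost surely, after $O(L)$ rounds and $O(L^2)$ pulls in conditional expectation. Its contribution to $\mathbb E_G\tau$ is $O(1)$.

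Let $\epsilon=0$ and $T^*<\infty$. The calls are independent, and their failure probabilities tend to zero as $i\to\infty$. So the algorithm stops almost surely. As $\delta\to0$, these probabilities are all bounded by some $p(\delta)\to0$. Hence
$$\mathbb E_G\tau\le(T^*+o(1))\sum_{i\ge1}p(\delta)^{i-1}(L+i\log2)=(T^*+o(1))L.\qquad∎$$

### 4.4 Comparison and Discussion

**Two-phase algorithms.** The first phase of Aziz et al. draws $\alpha^{-1}\log(2/\delta)$ arms, and $1/\alpha>\kappa_0$. With that same pool and $\epsilon>0$, the optimal expected cost is therefore $(T^*_{1/\alpha}(G)+o(1))L$. More generally, a pool of fewer than $\kappa_0L$ arms cannot work, while any fixed larger multiple of $L$ gives a cost linear in $L$. For $\kappa>T^*(G)$, the two-phase restriction costs nothing to first order.

These statements concern expected cost, which is the objective set by Aziz et al. Their own upper bound holds with probability $1-7\delta$. A bound of order $L$ cannot hold with that probability in general, because truncating the algorithm would contradict the fixed-budget lower bound of Gong and Sellke.

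**An explicit form.** Let $\mathrm{gap}(\theta)=\mu^*+\epsilon-\theta$ and $\Delta_p=\mu^*+\epsilon-G^{-1}(1-p)$. For $\Delta>0$, define the shells
$$S_0=\{\mathrm{gap}\le\Delta\},\qquad S_k=\{2^{k-1}\Delta<\mathrm{gap}\le2^k\Delta\}\quad(k\ge1),$$
and put
$$h_k=\frac{G(S_k)}{(2^k\Delta)^2},\qquad H=\sum_kh_k,\qquad W(\Delta)=1+\sum_{k:h_k>0}h_k\log\frac{eH}{h_k}.$$
Thus $W=1+H(1+\mathrm{Ent})$, where $\mathrm{Ent}$ is the entropy of $(h_k/H)_k$. Set $W(0)=\infty$.

**Theorem 10.** There are universal constants $c,C>0$ such that, for unit-variance Gaussian rewards, every reservoir, every $\alpha<1/2$ and every $\epsilon\ge0$,
$$\frac c\alpha\,W(\Delta_{2\alpha})\le T^*(G)\le\frac C\alpha\,W(\Delta_{\alpha/2}).$$
If $\Delta_{2\alpha}\le2^J\Delta_{\alpha/2}$ for an integer $J\ge0$, the two sides agree up to a factor depending only on $J$. The upper bound holds for every 1-sub-Gaussian family, including the Bernoulli family.

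The proof is in Appendix D. As an example, take Gaussian rewards and $G([\mu^*-\rho,\mu^*])=\rho^\beta$ for $\rho\in[0,1]$. Let $\epsilon\le\alpha^{1/\beta}$ and $\alpha\to0$. Both values of $\Delta$ are of order $\alpha^{1/\beta}$, and $h_k\asymp(2^k\Delta)^{\beta-2}$ as long as $2^k\Delta\le1$. Hence, with constants depending on $\beta$,
$$T^*(G)\asymp\begin{cases}\alpha^{-2/\beta}&\text{if }\beta<2,\\[2pt]\alpha^{-1}\log\frac1\alpha\,\log\log\frac1\alpha&\text{if }\beta=2,\\[2pt]\alpha^{-1}&\text{if }\beta>2.\end{cases}$$

With $b_i=G^{-1}(1-i\alpha)$, the complexity term of Aziz et al. is here
$$\overline H_{\alpha,\epsilon}=\frac2{\epsilon^2}+\sum_{i=2}^{\lceil1/\alpha\rceil}\frac1{\max\{\epsilon^2/2,\ (b_1-b_{i-1})^2/8\}}.$$
For $\beta=2$ and $\epsilon=\sqrt\alpha$, it is of order $\alpha^{-1}\log\frac1\alpha$. So $T^*/\overline H_{\alpha,\epsilon}$ is unbounded. By Theorem 3, no algorithm in the reservoir model has a bound $C\,\overline H_{\alpha,\epsilon}L+o(L)$ with a universal $C$. At the same parameters, the worst-case coefficient $\log(1/\alpha)/(\alpha\epsilon^2)$ exceeds $T^*$ by a factor of nearly $1/\alpha$.

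## 5 Conclusion

We have determined the leading term of the fixed-confidence sample complexity for every reservoir, with and without a limit on the number of arms. Two limitations remain. Although Algorithm 1 is correct for every $\delta$, its cost guarantee is asymptotic and the remainder depends on $G$. Also, Step 2 of Certify optimizes over a large class of plans, and we make no claim about its running time. It would be useful to attain $T^*(G)$ with a computationally efficient algorithm.

## References

- P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- M. Aziz, J. Anderton, E. Kaufmann and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. *ALT*, 2018.
- A. R. Chaudhuri and S. Kalyanakrishnan. PAC identification of a bandit arm relative to a reward quantile. *AAAI*, 2017.
- L. Chen and J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.
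- L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.
- H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
- R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- X.-Y. Gong and M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. *NeurIPS*, 2023.
- P. Grünwald, R. de Heide and W. M. Koolen. Safe testing. *J. R. Stat. Soc. B*, 2024.
- R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021.
- K. Jamieson, D. Haas and B. Recht. The power of adaptivity in identifying statistical alternatives. *NIPS*, 2016.
- J. Kiefer and J. Sacks. Asymptotically optimum sequential inference and design. *Ann. Math. Statist.*, 1963.
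- J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
- J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.
- W. Ren, J. Liu and N. Shroff. Exploring $k$ out of top $\rho$ fraction of arms in stochastic bandits. *AISTATS*, 2019.
- H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.
- J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## Appendix A. Properties of the characteristic time

### A.1 Proof of Lemma 2

Monotonicity is clear. Since $b\le a+b\mathbb E_G\sigma$, the constraint $b\le\kappa$ has no effect when $\kappa>T^*$.

For convexity, take feasible triples $(a_i,b_i,\sigma_i)$ and convex weights $\lambda_i$. Put $a=\sum\lambda_ia_i$ and $b=\sum\lambda_ib_i$. Let $\sigma$ follow $\sigma_i$ with probability $\lambda_ib_i/b$, or be arbitrary if $b=0$. Both $K_\sigma(Q)$ and $\mathbb E_G\sigma$ are linear in the rule. So $(a,b,\sigma)$ is feasible and has the averaged cost.

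If $\epsilon=0$ and $G(\{\mu^*\})\ge\alpha$, then $G\in\mathcal Q_{\mu^*}$ and (2) fails at $x=\mu^*$.

In all other cases we can choose $x_0\in\mathcal X$ with $x_0<\mu^*$, and $z<x_0+\epsilon$ with $p:=G([z,\infty))<\alpha$. When $\epsilon>0$ we can take $z>\mu^*$, so that $p=0$. Consider the rule $\sigma\equiv n$ and the event that the empirical mean exceeds $z$. As $n\to\infty$, its probability is at most $p+o(1)$ under $G$. It is at least $\alpha-o(1)$ uniformly over $\mathcal Q_{x_0+\epsilon}$, by stochastic monotonicity. Data processing gives
$$\liminf_nI_n(x_0+\epsilon)\ge\mathrm{kl}(p,\alpha).$$
So $(1/d(\mu^*,x_0),b,n)$ is feasible for any $b>1/\mathrm{kl}(p,\alpha)$ and large $n$: the first term of (2) covers $x\le x_0$, and the second covers $x\ge x_0$. Finally, $1/\mathrm{kl}(0,\alpha)=\kappa_0$. ∎

### A.2 Proof of Lemma 5

Write $\rho=\rho_0+2\eta$ with $\rho_0>1/T^{(w)}$ and $\eta>0$. Put $\rho_1=\rho_0+\eta$, $\lambda=1-e^{-\eta}$ and $c_0=\lambda(1-\alpha)/3$. Call a pair $(x,Q)$ that satisfies (4) an *alternative*.

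**Perturbation.** Given $x\in\mathcal X$ and $Q\in\mathcal Q_{x+\epsilon}$, pick $x'<x$ in $\Theta$ with $d^+(\mu^*,x')\le d^+(\mu^*,x)+\eta$. Set
$$Q'=(1-\lambda)Q+c_0G+c_0\delta_{x'}+(\lambda-2c_0)\delta_{x+\epsilon}.$$
Since $\lambda-2c_0>\lambda\alpha$, we have $Q'([x+\epsilon,\infty))>\alpha$, and so $q(Q')\ge x+\epsilon$. Thus $(x',Q')$ is an alternative. Since $Q'\ge e^{-\eta}Q$, we also have $K_\sigma(Q')\le K_\sigma(Q)+\eta$ for every rule.

**Bounded horizon.** Fix $k$ with $(1+\log(k/c_0))/k\le\eta$. Let $\mathcal U$ be the set of nonnegative families $u=(u_0,\dots,u_k)$ with sum one, where $u_0$ is a constant and $u_n$ is a function of $X_1,\dots,X_n$. This set is convex, and compact in the weak-$*$ topology of $L^\infty(\mathbb P_G)^{k+1}$.

For an alternative $(x,Q)$, each $\ell_n^Q$ is integrable, because it is at most $\log(1/c_0)$ and $\mathbb E_G\exp(-\ell_n^Q)=1$. Hence
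$$F(u;x,Q)=u_0\big(d^+(\mu^*,x)-\rho_1\big)+\sum_{n=1}^k\mathbb E_G\big[u_n\big(\ell_n^Q-\rho_1(n+w)\big)\big]$$
is affine and continuous in $u$.

Fix $u\in\mathcal U$. Let $\sigma$ be the rule $(u_n/(1-u_0))_{n\ge1}$, or any rule if $u_0=1$. Let $C=u_0+(1-u_0)(\mathbb E_G\sigma+w)\ge1$. The triple
$$(a,b,\sigma)=\Big(\frac{u_0}{\rho_0C},\ \frac{1-u_0}{\rho_0C},\ \sigma\Big)$$
has $a+b(\mathbb E_G\sigma+w)=1/\rho_0<T^{(w)}$, so it is not feasible. Hence some $x\in\mathcal X$ and $Q\in\mathcal Q_{x+\epsilon}$ satisfy
$$u_0\,d^+(\mu^*,x)+(1-u_0)K_\sigma(Q)<\rho_0C.$$
Their perturbation satisfies $F(u;x',Q')<\rho_0C+\eta-\rho_1C\le0$.

The open sets $\{F(\cdot\,;x,Q)<0\}$, indexed by alternatives, therefore cover $\mathcal U$. Take a finite subcover, indexed by $(x_j,Q_j)_{j\le J}$. The image of $\mathcal U$ under $u\mapsto(F(u;x_j,Q_j))_j$ is convex and disjoint from $[0,\infty)^J$. A separating hyperplane gives a probability vector $\pi$ with $\sum_j\pi_jF(u;x_j,Q_j)\le0$ on $\mathcal U$. Taking $u_0=1$ and then $u_0=0$ yields (5), with $\rho_1$ in place of $\rho$, for all rules of horizon at most $k$.

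**Arbitrary horizon.** Let $\sigma$ be any rule and $\ell=\ell^{Q_j}$. Then
$$\ell_\sigma-\ell_{\sigma\wedge k}\le\mathbf 1\{\sigma>k\}\log(k/c_0)+(-\ell_k-\log k)^+.$$
The last term is at most $e^{-\ell_k}/k$. By Markov's inequality,
$$K_\sigma(Q_j)-K_{\sigma\wedge k}(Q_j)\le\frac{\log(k/c_0)\,\mathbb E_G\sigma+1}k\le\eta\,\mathbb E_G\sigma.$$
Applying the bounded-horizon inequality to $\sigma\wedge k$ now proves (5). ∎

## Appendix B. Proof of Lemma 6

We first build a test for one threshold. The statement is a bounded form of the duality for reverse information projections, and we give a direct proof.

**Lemma 11.** For every rule $\sigma$, $y\in\Theta$ and $\eta>0$, there is a bounded $\psi$ such that $\mathbb E_G\psi>0$ and $-\log\mathbb E_Qe^\psi\ge I_\sigma(y)-\eta$ for all $Q\in\mathcal Q_y$.

*Proof.* Write $I=I_\sigma(y)$ and $R_Q=dP_Q^\sigma/dP_G^\sigma$. Let $\mathcal R$ be the closure of $\{R_Q:Q\in\mathcal Q_y\}$ in $L^1(P^\sigma_G)$. It is a complete convex set of nonnegative functions with mean one. Fix $\xi>0$ and put $\xi'=\xi/(1-\alpha)$. The functional $\Phi(R)=\mathbb E_G\log(R+\xi)$ is Lipschitz on $\mathcal R$.

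For $Q\in\mathcal Q_y$, the reservoir $Q'=(Q+\xi G+\alpha\xi'\delta_y)/(1+\xi')$ also lies in $\mathcal Q_y$, and $R_Q+\xi\le(1+\xi')R_{Q'}$. Hence $\Phi\le-I+\xi'$ on $\mathcal R$.

We use the principle of Ekeland (1974): if $\Phi$ is continuous and bounded above on a complete metric space, there is a point $R_0$ with $\Phi(R)\le\Phi(R_0)+\xi\,\mathrm{dist}(R,R_0)$ for all $R$. Apply this inequality to $R=R_0+s(R_Q-R_0)$, divide by $s$ and let $s\downarrow0$. Dominated convergence gives
$$\mathbb E_G\frac{R_Q-R_0}{R_0+\xi}\le2\xi,\qquad\text{and so}\qquad\mathbb E_Q\frac1{R_0+\xi}\le1+2\xi.$$

Define the bounded function
$$\psi=\log\Big(\xi+\frac1{R_0+\xi}\Big)-I+\xi'.$$
Then $\mathbb E_G\psi>-\Phi(R_0)-I+\xi'\ge0$, and $\mathbb E_Qe^\psi\le(1+3\xi)e^{-I+\xi'}$ for all $Q\in\mathcal Q_y$. Take $\xi$ small enough. ∎

We now prove Lemma 6. Choose $\eta>0$ with $a'\ge(1+2\eta)a$ and $b'\ge(1+2\eta)b$. Let $\bar x=\min(\mu^*,\sup\mathcal X)$, which lies in $\Theta$. Pick $x_1<\bar x$ in $\Theta$ with $a'd(\mu^*,x_1)\ge1+\eta$. By uniform continuity on compact sets, there are a grid $x_1<\dots<x_{J+1}=\bar x$ and a mean $m<\mu^*$ such that
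$$a'd^+(m,x_{j+1})\ge a'd^+(\mu^*,x_j)-\eta\qquad(j\le J).$$
For $j\le J$, let $\psi_j$ be given by Lemma 11 at $y=x_j+\epsilon$, with tolerance $\eta/b'$.

To check (9), let $x\in\mathcal X$ and $Q\in\mathcal Q_{x+\epsilon}$. If $x<x_1$, then $a'd^+(m,x)\ge a'd^+(m,x_2)\ge1$.

Otherwise, let $j\le J$ be the largest index with $x_j\le x$. Either $x\le x_{j+1}$, or $x>x_{j+1}=\bar x=\mu^*$. In both cases $d^+(m,x)\ge d^+(m,x_{j+1})$, the right side being zero in the second case. Also $Q\in\mathcal Q_{x_j+\epsilon}$. By (2),
$$a'd^+(m,x)+b'\Gamma(Q)\ge a'd^+(\mu^*,x_j)+b'I_\sigma(x_j+\epsilon)-2\eta\ge1.\qquad∎$$

## Appendix C. Proof of Lemma 9

Fix $a'>a$ and $b'\in(b,\kappa)$. Let $\mathcal P_0$ be the plan given by Lemma 6, let $m_0$ be its threshold, and fix $m_1\in(m_0,\mu^*)$. Let $\mathcal E$ be the event that all of the following hold in the pilot:

- each rounded empirical mean is within $r/2$ of the true mean;
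- the empirical distribution of the $n$ true means is within Wasserstein-1 distance $r/2$ of $G$;
- some true mean exceeds $m_1$.

We have $nr^2=\sqrt n$. By (1), the first condition fails with probability at most $2ne^{-c\sqrt n}$ for large $n$. The second fails with probability at most $2e^{-c\sqrt n}$, by the Dvoretzky–Kiefer–Wolfowitz inequality and the boundedness of the support. The third fails with probability $G((-\infty,m_1])^n$. Thus $\mathbb P_G(\mathcal E^c)=O(L^{-p})$ for every $p$.

On $\mathcal E$, the set $\mathcal B$ contains $G$, and all its members are within distance $2r$ of $G$. For the fixed plan $\mathcal P_0$, the maps $\theta\mapsto\mathbb E_\theta\psi_j$ and $\theta\mapsto\mathbb E_\theta\sigma$ are bounded and continuous on $\Theta$, by Scheffé's lemma. Wasserstein convergence implies weak convergence. So for large $L$, on $\mathcal E$, the plan $\mathcal P_0$ is admissible and its worst cost over $\mathcal B$ is at most $a'+b'\mathbb E_G\sigma+o(1)$, with a deterministic $o(1)$.

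Consider the plan actually chosen on $\mathcal E$. Since $G\in\mathcal B$, its cost under $G$ is at most $a'+b'\mathbb E_G\sigma+o(1)$, and each of its statistics has mean at least $r$. The candidate's true mean exceeds its threshold by at least $r$. By (1) and Hoeffding's inequality, Step 3 fails with conditional probability at most
$$2e^{-c\sqrt n}+(\log L)\exp\Big(-\frac{\sqrt n}{2\log^2L}\Big)=O(L^{-p}).$$

Given the pilot, the expected number of pulls on $\mathcal E$ is at most
$$n^2+\big(a'+b'\mathbb E_G\sigma+o(1)\big)L+(n+1)(1+\log L).$$
The size limit bounds the number of pulls by $O(L\log^2L)$ on every path, so $\mathcal E^c$ contributes $o(1)$. Since $n^2=o(L)$, letting $a'\downarrow a$ and $b'\downarrow b$ completes the proof. ∎

## Appendix D. Proof of Theorem 10

Put $y=\mu^*+\epsilon$. By the definition of the quantiles,
$$G(\mathrm{gap}<\Delta_p)\le p\le G(\mathrm{gap}\le\Delta_p).$$
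Sums over shells below run over those with $h_k>0$. We use Gibbs' inequality in the following form: if $p_k\ge0$ and $\sum p_k\le1$, then $\sum h_k\log(e/p_k)\ge\sum h_k\log(eH/h_k)$.

### D.1 Upper bound

We may assume $\Delta=\Delta_{\alpha/2}>0$. Put $W=W(\Delta)$, $y'=y-\Delta/2$, $\lambda_k=2^{k-2}\Delta$ and $\Sigma_n=\sum_{s\le n}(y'-X_s)$. Following the mixture method of Robbins (1970), define
$$\sigma_\infty=\inf\Big\{n\ge1:\sum_k\frac{h_k}H\exp\big(\lambda_k\Sigma_n-\lambda_k^2n/2\big)\ge8\Big\}.$$
If $\theta\ge y'$, the sum is a nonnegative supermartingale started at one. Hence $\mathbb P_\theta(\sigma_\infty<\infty)\le1/8$.

Now let $\theta\in S_k$ with $\mathrm{gap}(\theta)\ge\Delta$. The drift of $\Sigma_n$ is at least $\mathrm{gap}(\theta)/2\ge\lambda_k$. For $n\ge4\lambda_k^{-2}\log(8H/h_k)$,
$$\mathbb P_\theta(\sigma_\infty>n)\le\mathbb P_\theta(\Sigma_n<3\lambda_kn/4)\le e^{-n\lambda_k^2/32}.$$
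Therefore $\mathbb E_\theta\sigma_\infty\le1+\lambda_k^{-2}(4\log(8H/h_k)+32)$. Integrating over $\theta$ gives
$$\mathbb E_G\big[\sigma_\infty\mathbf 1\{\mathrm{gap}\ge\Delta\}\big]\le656\,W.$$

Let $n_*=\lceil8\cdot656\,W/\alpha\rceil$ and $\sigma=\sigma_\infty\wedge n_*$. Then $\mathbb E_G\sigma\le656W+\alpha n_*/2\le4000W$. The event $\{\sigma_\infty>n_*\}$ is determined by the transcript. By Markov's inequality, its probability under $G$ is at most $\alpha/2+\alpha/8$. Under any $Q$ with $Q([y',\infty))\ge\alpha$, it is at least $7\alpha/8$. For such $Q$,
$$K_\sigma(Q)\ge\mathrm{kl}(5\alpha/8,7\alpha/8)\ge\alpha/28,$$
where we used $\mathrm{kl}(p,p')\ge(p'-p)^2/(2p')$ for $p\le p'$.

Sub-Gaussianity also gives $d(\mu^*,x)\ge\Delta^2/8$ for $x\le\mu^*-\Delta/2$. So $(8/\Delta^2,28/\alpha,\sigma)$ is feasible. Since $\Delta^{-2}\le2h_0/\alpha\le2W/\alpha$, its cost is at most $CW/\alpha$.

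### D.2 Lower bound

We need an inequality for a single Gaussian arm.

**Lemma 12.** Fix a rule $\sigma$ and $m\in\mathbb R$. For $v>0$, let
$$\varphi(v)=\mathbb E_m\big[1-e^{-v^2\sigma/2}\big],\qquad g(v)=v^2\,\mathbb E_{m-v}[\sigma].$$
Then $\varphi(v)\le2g(v)$, and
$$\varphi(v)-\varphi(v/2)\ge\tfrac3{64}\,\varphi(v)\,e^{-24g(v)/\varphi(v)}.$$

*Proof.* Write $\varphi=\varphi(v)$, $g=g(v)$ and $\omega=v^2\sigma$. Let $Z=(dP^\sigma_{m-2v}/dP^\sigma_m)^{1/2}$. The Gaussian likelihood gives $dP^\sigma_{m-v}/dP^\sigma_m=Ze^{\omega/2}$. Hence
$$\chi:=\mathbb E_m(1-Z)^2=2\,\mathbb E_m\big[Z(e^{\omega/2}-1)\big]=2\,\mathbb E_{m-v}\big[1-e^{-\omega/2}\big]\le g.$$
Let $Y=1-e^{-\omega/2}$, so that $0\le Y\le\min(1,e^{\omega/2}-1)$. Using $(1-Z)Y\le\frac12(1-Z)^2+\frac12Y$,
$$\varphi=\mathbb E_m[ZY]+\mathbb E_m[(1-Z)Y]\le\frac\chi2+\frac\chi2+\frac\varphi2.$$
Thus $\varphi\le2\chi\le2g$.

For $z>0$, let $B=(e^{\omega/2}-1)\mathbf 1\{\omega\le z\}$. By Markov's inequality and the bound $(Z-1)B\le\frac14(Z-1)^2+B^2$,
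$$\frac\chi2\le\mathbb E_m[ZB]+\mathbb P_{m-v}(\omega>z)\le\mathbb E_m[B+B^2]+\frac\chi4+\frac gz.$$
Moreover,
$$B+B^2\le\frac\omega2e^\omega\,\mathbf 1\{\omega\le z\}\le\frac43e^{3z/2}\big(e^{-\omega/8}-e^{-\omega/2}\big).$$
Combining these bounds,
$$\frac\varphi8\le\frac\chi4\le\frac43e^{3z/2}\big(\varphi(v)-\varphi(v/2)\big)+\frac gz.$$
Take $z=16g/\varphi$. ∎

Let $\Delta=\Delta_{2\alpha}$. If $\Delta=0$, then $T^*=\infty$ by Lemma 2, so assume $\Delta>0$. Let $G_0$ be $G$ conditioned on $S_0$. Then $G\ge2\alpha G_0$, and
$$Q=G-\alpha G_0+\alpha\delta_y\in\mathcal Q_y.$$
Condition (2) at $x=\mu^*$ gives $T^*\ge\inf_\sigma\mathbb E_G\sigma/K_\sigma(Q)$. Fix a rule $\sigma$. By joint convexity of the divergence,
$$K_\sigma(Q)\le2\alpha\int D_\theta\,G_0(d\theta),\qquad D_\theta=\mathrm{KL}\big(P_\theta^\sigma\,\big\|\,\tfrac12P_\theta^\sigma+\tfrac12P_y^\sigma\big).$$
We bound this integral in three ways.

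*First bound.* We have $D_\theta\le\log2\le\mathbb E_G\sigma$.

*Second bound.* Convexity and Wald's identity give $D_\theta\le\Delta^2\mathbb E_\theta\sigma/4$. Hence $\int D_\theta\,dG_0\le\mathbb E_G\sigma/(4h_0)$.

*Third bound.* Let $H'=\sum_{k\ge1}h_k$ and $W'=\sum_{k\ge1}h_k\log(eH'/h_k)$, and suppose that $H'>0$. Fix $\theta$ in the support of $G_0$. Define $\varphi$ and $g$ as in Lemma 12, with $m=(\theta+y)/2$, and let $s=\varphi(\Delta/4)$. Write $p_\theta$ and $p_y$ for the transcript densities. Bounding the divergence by the $\chi^2$ divergence,
$$D_\theta\le\int\frac{(p_\theta-p_y)^2}{2(p_\theta+p_y)}\le\int(\sqrt{p_\theta}-\sqrt{p_y})^2=2\,\mathbb E_m\big[1-e^{-(y-\theta)^2\sigma/8}\big]\le2\varphi(\Delta/2)\le8s.$$

For each $k\ge1$ with $h_k>0$, pick $z_k\in S_k$ such that $\mathbb E_{z_k}\sigma$ is at most its $G$-average over $S_k$. Put $v_k=m-z_k\in(2^{k-2}\Delta,2^k\Delta]$ and $\gamma_k=g(v_k)/s$. By Lemma 12,
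$$s\le\varphi(v_k/2)\le\varphi(v_k)\le2s\gamma_k.$$
In particular $\gamma_k\ge1/2$. The second inequality of Lemma 12 gives
$$\frac s{\varphi(v_k/2)}-\frac s{\varphi(v_k)}\ge\frac3{64}\,\frac s{\varphi(v_k)}\,e^{-24\gamma_k}\ge\frac3{64}\,\frac{e^{-24\gamma_k}}{2\gamma_k}\ge\frac3{64}\,e^{-25\gamma_k}.$$

On $[\Delta/4,\infty)$, the function $s/\varphi$ is decreasing with values in $[0,1]$. The intervals $(v_k/2,v_k]\subset(2^{k-3}\Delta,2^k\Delta]$ cover each point at most three times. So the left-hand sides sum to at most $3$, and $\sum_ke^{-25\gamma_k}\le64$. Since $\gamma_k\ge1/2$,
$$\sum_{k\ge1}e^{1-37\gamma_k}\le64e^{-5}<1.$$
Gibbs' inequality, applied to the shells with $k\ge1$, yields
$$\mathbb E_G\sigma\ge\sum_{k\ge1}G(S_k)\frac{g(v_k)}{v_k^2}\ge s\sum_{k\ge1}h_k\gamma_k\ge\frac{sW'}{37}.$$
Hence $D_\theta\le296\,\mathbb E_G\sigma/W'$.

The three bounds give $2\alpha T^*\ge\max\{1,\,4h_0,\,W'/296\}$. Finally,
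$$W(\Delta)=1+h_0+W'+h_0\log\frac H{h_0}+H'\log\frac H{H'}\le1+2h_0+2W',$$
because the last two terms of the middle expression sum to at most $H\log2\le h_0+W'$. This proves the lower bound.

### D.3 Comparison of the two sides

Let $0<\Delta\le\Delta'\le2^J\Delta$, and let $\bar h_k$ and $\bar H$ be the weights at scale $\Delta'$, with $\bar h_k=0$ for $k<0$. A mean in shell $k$ at scale $\Delta$ lies in some shell $k'\in[k-J,k]$ at scale $\Delta'$, and $(2^k\Delta)^{-2}\le4^J(2^{k'}\Delta')^{-2}$. Gibbs' inequality with
$$p_k=\frac1{J+1}\sum_{j=0}^J\frac{\bar h_{k-j}}{\bar H}$$
then gives $W(\Delta)\le4^J\big(1+\log(J+1)\big)W(\Delta')$. Take $\Delta=\Delta_{\alpha/2}$ and $\Delta'=\Delta_{2\alpha}$. ∎
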